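# Zero Sets of Submonotone Mappings: Fractal Examples and a Dimension-Free Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luke and Tam proved local linear convergence of the proximal point algorithm with step λ when λF is submonotone with violation τ, F is metrically subregular with constant ρ, and η := τ(1+ρ/λ)² < 1/2. We ask how irregular the solution set can be when their hypotheses hold on a full neighborhood of a solution. For small η, and up to an absolute factor in η, the sets that occur locally are exactly the closed sets that contain midpoints up to a relative error √η. For every η ∈ (0,1/2) and k ≥ 1, we construct a solution set of topological dimension k and Hausdorff dimension at least (1+η/2700)k, onto which there is no Lipschitz retraction. Our main result is the matching upper bound: if η is below an absolute threshold, then the local Assouad dimension of the solution set is at most 1+Cη times its local topological dimension. The constant C depends neither on that dimension nor on the ambient one.

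**Keywords:** submonotone • metric subregularity • proximal point algorithm • paraconvex set • Assouad dimension

## 1. Introduction

This paper concerns the geometry of the solution set of an inclusion $0\in F(x)$ in $\mathbb R^n$. When $F$ is maximal monotone, the picture goes back to Minty [16] and Rockafellar [19]. The solution set is convex, and the limit of the proximal point algorithm depends nonexpansively on the starting point. Local convexity survives in the theory of Pennanen [17] and Iusem et al. [10], because there $F$ shares its zeros with a monotone Yosida regularization.

Luke and Tam [13] replaced monotonicity by *submonotonicity* and *metric subregularity*. Their convergence theorem requires a single combination $\eta$ of the constants, defined in (2) below, to be less than $1/2$. Their structure theorem [13, theorem 1] describes the zero set as a lower-level set of a weakly convex function. That description excludes no closed set (Example 1), and it leaves open what the bound on $\eta$ adds. Related work on nonmonotone inclusions and expansive mappings (Alcantara [1], Diakonikolas [3], Evens et al. [5]) addresses convergence and complexity.

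The closest geometric results come from elsewhere. Michael [15] constructed retractions onto *paraconvex* sets, which are nearly convex at every scale. Wiśnicki [20] obtained Hölder retractions onto fixed point sets of uniformly Lipschitzian semigroups. Mattila and Vuorinen [14] showed that a set lying within a small relative distance $\epsilon$ of a $k$-plane at all locations and scales has Minkowski dimension at most $k+C(n)\epsilon^2$. Edelen et al. [4] proved Reifenberg-type theorems in Hilbert space with constants depending only on $k$. These last two works assume closeness to planes, and their constants depend on a dimension.

Our main result, Theorem 2, assumes no flatness and has absolute constants. Suppose that the hypotheses of [13] hold on a full neighborhood of a zero and that $\eta$ is below an absolute threshold. If the zero set has local topological dimension $k$, then its local Assouad dimension is at most $(1+C\eta)k$. Example 2 shows that this is optimal apart from the value of $C$. The same example shows that, however small $\eta>0$ is, no solution method that leaves solutions fixed can be guaranteed to depend Lipschitz continuously on its starting point. The proximal point limit is nevertheless Hölder continuous with exponent $1-2\eta$ whenever $\eta<1/2$.

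Section 2 fixes the assumptions and lists the tools that we cite. Section 3 characterizes the zero sets and gives the examples. Section 4 proves the dimension bound.

## 2. Preliminaries

For a closed set $S\subset\mathbb R^n$ and a point $\bar x\in S$, write $S_\delta:=S\cap\mathbb B_\delta(\bar x)$, where balls are closed. We denote topological, Hausdorff, and Assouad dimension by $\dim$, $\dim_H$, and $\dim_A$. The last is the infimum of those $s$ for which every $r$-separated subset of diameter at most $R$, with $R\ge r$, has $O((R/r)^s)$ points. One always has $\dim\le\dim_H\le\dim_A$.

**Definition 1** (Submonotonicity [13])**.** A mapping $F:\mathbb R^n\rightrightarrows\mathbb R^n$ is *submonotone* on $U$ in $O$ with violation $\tau$ if all $(u,w),(u',w')\in\operatorname{gph}F\cap(U\times O)$ satisfy
$$\langle u-u',w-w'\rangle\ge-\tau\|(u+w)-(u'+w')\|^2. \tag{1}$$
It is *maximal* if no point of $U\times O$ can be added to its graph without violating (1).

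**Assumption 1** (Regularity)**.** There are $\lambda,\rho,\tau>0$ and neighborhoods $U$ of $\bar x$ and $O$ of $0$ such that the following hold.

a. The set $S:=F^{-1}(0)$ is closed and contains $\bar x$.

b. $\operatorname{dist}(x,S)\le\rho\operatorname{dist}(0,F(x))$ for all $x$ near $\bar x$.

c. $\lambda F$ is maximal submonotone on $U$ in $O$ with violation $\tau$.

d. Every $x$ near $\bar x$ equals $u+w$ for some $u\in U$ and $w\in\lambda F(u)\cap O$.

This is [13, assumption 2] at $\bar x$, relative to the whole space, except that we have not yet imposed a bound on
$$\eta:=\tau(1+\rho/\lambda)^2. \tag{2}$$
By (1), the point $u$ in (d) is unique, and we call it $Jx$. The local resolvent $J$ fixes the points of $S$ near $\bar x$. For $x,y$ near $\bar x$, conditions (c) and (b) give
$$\|Jx-Jy\|^2+\|(x-Jx)-(y-Jy)\|^2\le(1+2\tau)\|x-y\|^2, \tag{3}$$
$$\operatorname{dist}(x,S)\le(1+\rho/\lambda)\|x-Jx\|. \tag{4}$$
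Taking $y$ to be a point of $S$ nearest to $x$ and summing a geometric series gives the convergence theorem in the following form.

**Proposition 1** (Luke and Tam [13, Theorem 2])**.** *Let Assumption 1 hold with $\eta<1/2$, and set $\kappa:=(1-(1-2\eta)(1+\rho/\lambda)^{-2})^{1/2}$. For $x$ near $\bar x$, the iterates $J^ix$ converge to a point $J^\infty x\in S$, and*
$$\|J^ix-J^\infty x\|\le\frac{\sqrt{1+2\tau}}{1-\kappa}\,\kappa^i\operatorname{dist}(x,S).$$

For a random vector $W$, put $\|W\|_2^2:=\mathsf E\|W\|^2$ and $\operatorname{Var}W:=\|W-\mathsf EW\|_2^2$. With $\zeta$ an independent standard Gaussian vector, the minimum mean square error is
$$\operatorname{mmse}(W,t):=\big\|W-\mathsf E[W\mid W+\sqrt t\,\zeta]\big\|_2^2\le\min\{nt,\operatorname{Var}W\}.$$
Mutual information is written $I(\cdot\,;\cdot)$. The operator, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. We use the following standard facts, in which $G$ and $G_1$ are standard Gaussian vectors.

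**(G1)** (Janson [11, chapter 4].) Let $G,G_1$ be jointly Gaussian with $\|\mathsf EG_1G^T\|\le c$. Conditioning on $G$ maps the Hermite component of degree $d$ of a function of $G_1$ to a component of degree $d$, and multiplies its $L^2$ norm by at most $c^d$. If $\mathsf EG_1G^T=\varrho\,\mathrm{Id}$, it acts as multiplication by $\varrho^d$.

**(G2)** For any random element $Y$, we have $\|\mathsf E[G\mid Y]\|_2^2\le2I(G;Y)$. Hence, $\|\mathsf E\phi(Y)G^T\|_*\le\sqrt{2I(G;Y)}\,\|\phi(Y)\|_2$.

**(G3)** (Logarithmic Sobolev inequality and entropy decay; Bakry et al. [2, chapter 5].) If $Y$ has a positive conditional density $p(y\mid G)$ that is smooth in $G$, then $I(G;Y)\le\frac12\|\nabla_G\log p(Y\mid G)\|_2^2$. If $G,G_1$ are jointly Gaussian with $\mathsf EG_1G^T=c\,\mathrm{Id}$, and $Y$ is independent of $G$ given $G_1$, then $I(G;Y)\le c^2I(G_1;Y)$.

**(G4)** (Guo et al. [8].) $I(W;W+\sqrt t\,\zeta)=\frac12\int_t^\infty\operatorname{mmse}(W,s)s^{-2}\,ds$.

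**(G5)** Let $\Omega$ be a closed set of unit vectors, and let $w:=\mathsf E\max_{u\in\Omega\cup\{0\}}\langle u,G\rangle$. Then, some subspace of codimension at most $9w^2$ misses $\Omega$.

To obtain (G5) for $\Omega\neq\emptyset$, note that $w^2\ge1/(2\pi)$, so $q:=\lfloor2w^2\rfloor+1\le9w^2$. A standard Gaussian matrix $\Gamma$ with $q$ rows satisfies $\mathsf E\min_{u\in\Omega}\|\Gamma u\|\ge\sqrt{q/2}-w>0$ (Gordon [7, corollary 1.2]), so the kernel of some realization misses $\Omega$.

## 3. Zero Sets of Submonotone Mappings

The zero sets allowed by Assumption 1 turn out to be described by a two-point version of Michael's paraconvexity.

**Definition 2** (Midconvexity)**.** A closed set $S$ is *$\alpha$-midconvex near $\bar x\in S$* if, for some $\delta>0$,
$$\operatorname{dist}\Big(\frac{p+q}2,S\Big)\le\frac\alpha2\|p-q\|\qquad\forall p,q\in S_\delta. \tag{5}$$

Midpoints control all other means, with no dependence on $n$.

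**Lemma 1** (From Midpoints to Means)**.** *Let $S$ be $\alpha$-midconvex near $\bar x$ with $0<\alpha\le1/30$. Then, with $\beta=3\alpha$ and $\delta$ small,*
$$\operatorname{dist}(\mathsf EW,S)\le\beta\sqrt{\operatorname{Var}W}\quad\text{for every random vector }W\text{ in }S_\delta. \tag{6}$$

**Proof.** Let $\beta(\delta)\le1$ be the least constant in (6). It is nondecreasing in $\delta$. Take an independent copy $W'$ of $W$, and let $W''\in S_{2\delta}$ be a point of $S$ nearest to $M:=(W+W')/2$. With $\sigma^2=\operatorname{Var}W$, we have $\operatorname{Var}M=\sigma^2/2$ and $\|W''-M\|_2\le\alpha\sigma/\sqrt2$. Applying (6) to $W''$ gives
$$\beta(\delta)\le\frac{\alpha}{\sqrt2}+\frac{1+\alpha}{\sqrt2}\,\beta(2\delta).$$
Hence, $\beta(0+)\le\alpha/(\sqrt2-1-\alpha)<3\alpha$. □

**Theorem 1** (Characterization of Zero Sets)**.**

a. *Under Assumption 1, (6) holds with $\beta=\sqrt\eta$ for small $\delta$. In particular, $S$ is $\sqrt\eta$-midconvex near $\bar x$.*

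b. *Let $S$ be $\alpha$-midconvex near $\bar x$ with $0<\alpha\le1/30$. Then, $S$ agrees near $\bar x$ with the zero set of a Lipschitz gradient mapping $F:\mathbb R^n\to\mathbb R^n$ satisfying Assumption 1 with $\lambda=1$, $\rho=5$, and any $\tau\ge10\alpha^2$. Thus, any $\eta\ge360\alpha^2$ is possible. If $S$ is compact and (5) holds for all $p,q\in S$, then one can take $F^{-1}(0)=S$, with Assumption 1 holding globally.*

**Proof.** a. Put $x=\mathsf EW$ and $y=W$ in (3), and take expectations. This gives $\|x-Jx\|^2\le\tau\operatorname{Var}W$. Now apply (4).

b. Take $\delta$ from Lemma 1, and set $\gamma:=9\alpha^2\le1/100$. We use a regularization of the type introduced by Lasry and Lions [12]:
$$\varphi(y):=\tfrac12\inf\big\{\|y-\mathsf EW\|^2+\gamma\operatorname{Var}W:\ W\text{ in }S_\delta\big\}.$$
The function $\frac12\|\cdot\|^2-\varphi$ is the conjugate of the $(1-\gamma)$-strongly convex function
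$$m\mapsto\tfrac{1-\gamma}2\|m\|^2+\tfrac\gamma2\inf\{\mathsf E\|W\|^2:\ W\text{ in }S_\delta,\ \mathsf EW=m\}.$$
It therefore has a $(1-\gamma)^{-1}$-Lipschitz gradient. So $F:=\nabla\varphi$ is Lipschitz, and $F+\sigma\,\mathrm{Id}$ is monotone for $\sigma:=\gamma/(1-\gamma)$. By [13, proposition 6(a)], $F$ is submonotone on $\mathbb R^n$ with violation $\sigma/(1-2\sigma)\le10\alpha^2$.

The mapping $\mathrm{Id}+F$ is continuous and strongly monotone, hence onto. This gives Assumption 1(d). It also gives maximality, because (1) forces two pairs with the same sum to coincide.

The function $\varphi\geq0$ vanishes on $S_\delta$, and so does $F$. By (6), $\operatorname{dist}(y,S)^2\le4\varphi(y)$. If $y\in\mathbb B_{\delta/2}(\bar x)$, then a point $p$ of $S$ nearest to $y$ lies in $S_\delta$. With $r:=\|y-p\|$, weak convexity gives
$$0=\varphi(p)\ge\varphi(y)-r\|F(y)\|-\tfrac\sigma2r^2\ge\tfrac15r^2-r\|F(y)\|.$$
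This proves Assumption 1(b) and shows that $F^{-1}(0)\cap\mathbb B_{\delta/2}(\bar x)=S_{\delta/2}$. In the compact case, this argument and Lemma 1 apply with $\delta=\infty$. □

The next estimate uses the familiar balance between growth of Lipschitz constants and speed of convergence; see [20, lemma 1].

**Proposition 2** (The Limit Mapping)**.** *Let Assumption 1 hold with $\eta<1/2$. Then, $J^\infty$ is Hölder continuous near $\bar x$ with exponent $1-2\eta$. If $S$ is a topological $k$-manifold without boundary near $\bar x$, then $\dim_HS_\delta\le k/(1-2\eta)$ for small $\delta$.*

**Proof.** With $\mu:=\frac12(1+\rho/\lambda)^{-2}$, we have $\kappa\le e^{-(1-2\eta)\mu}$ and $\sqrt{1+2\tau}\le e^{2\eta\mu}$. By (3) and Proposition 1,
$$\|J^\infty x-J^\infty y\|\le O\big(e^{-(1-2\eta)\mu i}\big)+e^{2\eta\mu i}\|x-y\|.$$
The choice $i=\lceil\mu^{-1}\log(1/\|x-y\|)\rceil$ proves the first claim.

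For the second, let $h:\mathbb R^k\to S$ be a chart onto a small neighborhood of $h(0)=\bar x$. Let $\tilde h$ be a smooth map that is uniformly close to $h$ on the unit ball. Then, $h^{-1}\circ J^\infty\circ\tilde h$ is within $1/2$ of the identity there, so by Brouwer's theorem it covers the ball of radius $1/2$. Thus, a neighborhood of $\bar x$ in $S$ lies in the image of a $k$-ball under a $(1-2\eta)$-Hölder map. □

### 3.1. Examples

The first example, a variant of one recalled in [20], shows that a small violation alone implies nothing about the zero set, and that some bound on $\eta$ is needed.

**Example 1** (Arbitrary Closed Sets)**.** Let $S\neq\emptyset$ be closed, let $e$ be a unit vector, and put $F(x):=\operatorname{dist}(x,S)\,e$. For $0<\lambda<1$, the mapping $\lambda F$ is a $\lambda$-contraction. So Assumption 1 holds with $\rho=1$ and $\tau=\lambda/(1-\lambda)^2$, which can be arbitrarily small. For $\lambda=1/4$, we get $\eta=100/9$.

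**Example 2** (Fractal Zero Sets)**.** Given $\eta\in(0,1/2)$, put $\alpha:=\sqrt{\eta/450}<1/30$ and $\vartheta:=\frac12\arctan\alpha$. Take an isosceles triangle with base angles $\vartheta$, its apex at the origin, and a horizontal base below the apex. It contains two similar triangles whose bases are its legs. Repeating this replacement produces a Koch-type arc $\Gamma$. By the similarity dimension formula (Falconer [6, chapter 9]), every subarc has Hausdorff dimension
$$s=\frac{\log2}{\log(2\cos\vartheta)}\ge1+\frac{\vartheta^2}{2\log2}\ge1+\frac{\alpha^2}6=1+\frac\eta{2700}.$$

We claim that (5) holds for all $p,q\in\Gamma$. Passing to the smallest piece containing both points and rescaling, we may assume that $p$ lies in the left half and $q$ in the right half. Then, $p_1\le0\le q_1$. The two triangles lie in the set $\{x:-\alpha|x_1|\le x_2\le0\}$. Let $m:=(p+q)/2$. By connectedness, there is $z\in\Gamma$ with $z_1=m_1$. Both $z_2$ and $m_2$ lie in $[-\alpha(q_1-p_1)/2,\,0]$, which proves the claim.

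Squared distances add over products, so $S:=\Gamma^k\subset\mathbb R^{2k}$ also satisfies (5). By Theorem 1(b), $S$ is the zero set of a Lipschitz gradient mapping satisfying Assumption 1 globally with the given $\eta$. By the product inequality [6, chapter 7], for every $\bar x\in S$ and $\delta>0$,
$$\dim S_\delta=k,\qquad\dim_HS_\delta\ge(1+\eta/2700)\,k.$$

Finally, let $\phi:\mathbb B_\delta(\bar x)\to S$ be any mapping that fixes $S_\delta$ and is Hölder continuous with exponent $h$. Take a segment joining two points of $S_\delta$ with different components in the first factor $\Gamma$. The first component of $\phi$ maps it onto a set containing a subarc, so $s\le1/h$. Hence, $h\le(1+\eta/2700)^{-1}<1$.

## 4. The Dimension of the Zero Set

The covering argument in Proposition 2 says nothing about boundary or singular points, which could carry most of the dimension. For general sets, we instead bound the error of estimating a point of $S$ from a noisy observation. The link between this error and dimension is known from Wu and Verdú [21].

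The error is the trace of a covariance matrix. Lemmas 2 and 3 show that not many more than $k$ of its eigenvalues are large. The difficulty is that there may be very many small ones. Lemmas 4–6 amplify their contribution by averaging, in the spirit of Maurey's empirical method (Pisier [18]), until the topology detects it.

Until Theorem 2, we assume that $S$ is closed, that (6) holds on $S_{\delta_0}$ with $0<\beta\le1/4$, and that $k=\dim S_{\delta_0}$. The letter $C$ denotes absolute constants. Let $\mathcal W_\delta$ be the class of random vectors with values in a dilate $sS_\delta$ for some constant $s>0$, and define
$$\mathsf D(\delta):=\sup\{\operatorname{mmse}(W,t)/t:\ W\in\mathcal W_\delta,\ t>0\}\le n.$$

Call $M$ a *barycenter of $W$* if it is the mean of a random probability measure whose expectation is the law of $W$. Copies of $W$ and conditional expectations of $W$ are barycenters, and so are convex combinations of barycenters. Suppose that $W$ takes values in $sS_\delta$ with $\delta\le\delta_0$. We *round* $M$ to a nearest point $M^\sharp$ of $sS$, chosen as a Borel function of $M$. By (6),
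$$M^\sharp\in\mathcal W_{2\delta},\qquad\|M^\sharp-M\|_2\le\beta\sqrt{\operatorname{Var}W}. \tag{7}$$

**Lemma 2** (Gaussian Vectors Near $S$)**.** *Let $W\in\mathcal W_\delta$ with $5\delta\le\delta_0$, and let $Z$ be standard Gaussian on a subspace $V$, jointly distributed with $W$. Then,*
$$\dim V\le k+C\big(\operatorname{Var}(W-Z)+\beta^2\operatorname{Var}W\big).$$

**Proof.** After dilating $S$, assume that $W$ lies in $S_\delta$. We first build a retraction, following Michael [15]. A partition of unity on $\mathbb R^n\setminus S$ gives a continuous map $g$, equal to the identity on $S$, such that $g(y)$ is a convex combination of points of $S$ within $2\operatorname{dist}(y,S)$ of $y$. As long as those points lie in $S_{\delta_0}$, (6) gives $\operatorname{dist}(g(y),S)\le\frac12\operatorname{dist}(y,S)$. The iterates of $g$ therefore converge uniformly on $\mathbb B_\delta(\bar x)$ to a continuous map $\pi:\mathbb B_\delta(\bar x)\to S_{5\delta}$ with $\|\pi(y)-y\|\le4\operatorname{dist}(y,S)$.

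Put $\mu:=\mathsf EW$ and $\sigma^2:=\operatorname{Var}W$. The case $\sigma=0$ is trivial. Let $\Omega$ consist of the unit vectors $u\in V$ such that
$$\langle u,p-\mu\rangle\le2\beta\big(\sigma+\|p-\mu\|^2/\sigma\big)\qquad\forall p\in S_\delta.$$
Substituting $p=W$ shows that $\mathsf E\max_{\Omega\cup\{0\}}\langle u,Z\rangle\le4\beta\sigma+\sqrt{\operatorname{Var}(W-Z)}$. By (G5), it suffices to show that any subspace $V'\subset V$ missing $\Omega$ has dimension at most $k$.

For each unit vector $u\in V'$, some $p\in S_\delta$ violates the displayed inequality, and this is an open condition on $u$. A partition of unity $(\phi_i)$ on the unit sphere of $V'$ thus gives a continuous map $m(u)=\sum_i\phi_i(u)p_i$ with the following property. Writing $\varsigma^2:=\sum_i\phi_i(u)\|p_i-\mu\|^2$,
$$\langle u,m(u)-\mu\rangle>2\beta(\sigma+\varsigma^2/\sigma)\ge4\beta\varsigma\ge4\operatorname{dist}(m(u),S).$$
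Hence, $\langle u,\pi(m(u))-\mu\rangle>0$. Extend $m$ continuously to the unit ball of $V'$, with values in $\mathbb B_\delta(\bar x)$.

Suppose that $\dim V'>k$. Every continuous map from a compact metric space of dimension at most $k$ into $V'$ is then a uniform limit of maps omitting $0$ (Hurewicz and Wallman [9, theorem VI.1]). Let $h:S_{5\delta}\to V'\setminus\{0\}$ closely approximate the orthogonal projection of $p-\mu$ onto $V'$. Then, $h\circ\pi\circ m$ has no zero on the ball, yet it points outward on the sphere. This contradicts Brouwer's theorem. □

**Lemma 3** (Large Singular Values)**.** *Let $W\in\mathcal W_\delta$ with $10\delta\le\delta_0$, let $\xi$ be standard Gaussian on a subspace, and set $B:=\mathsf EW\xi^T$. Let $N$ be the squared $L^2$ distance from $\mathsf E[W\mid\xi]$ to the affine functions of $\xi$. Given $a>0$, let $V$ be spanned by the left singular vectors of $B$ with singular values at least $a$. For every $c\in(0,1]$, the following hold.*

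a. *There is $f:V\to\mathbb R^n$ such that, whenever $Z$ is standard Gaussian on $V$, the vector $\mathsf EW+ca(Z+f(Z))$ is a barycenter of $W$, and $\|f(Z)\|_2\le c\sqrt N/a$.*

b. $\dim V\le k+Ca^{-2}(c^2N+c^{-2}\beta^2\operatorname{Var}W)$.

**Proof.** The pseudoinverse $B^+$ has norm at most $1/a$ on $V$. So we can take $Z$ jointly Gaussian with $\xi$, independent of $W$ given $\xi$, and with $\mathsf E[\xi\mid Z]=caB^+Z$. By (G1), $M:=\mathsf E[W\mid Z]$ is within $c^2\sqrt N$ of $\mathsf EW+caZ$ in $L^2$. This proves (a). For (b), apply Lemma 2 to $M^\sharp/(ca)$, using (7) and $\operatorname{Var}M^\sharp\le(1+\beta)^2\operatorname{Var}W$. □

Now fix a subspace $V$ of dimension $j$. Let $\Pi$ be the orthogonal projector onto $V$, and let $\Pi_\perp:=\mathrm{Id}-\Pi$. We consider random points of $S$ that follow a Gaussian vector in $V$ and are also correlated with a transverse one.

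**Definition 3** (Configurations)**.** A *configuration of radius $\delta$* is a quadruple $(X,Z,G,W)$ with the following properties. The vectors $X,Z,G$ are independent, $X$ is bounded, $Z$ is standard Gaussian on $V$, and $G$ is standard Gaussian on a subspace of $V^\perp$. Moreover, $W\in\mathcal W_\delta$, and $R:=W-X-Z$ has mean zero. We put
$$A:=\mathsf ERG^T,\qquad I:=I(G;(X,Z,W)),\qquad\Delta:=(k-j)_++\mathsf E\big\|\mathsf E[RZ^T\mid X]\big\|_F^2.$$
The *size* of the configuration is $\|R\|_2^2+I$.

By (G2) and Bessel's inequality, a configuration of size at most $T$ satisfies
$$\|A\|_*\le T,\qquad\|A\|_F^2\le T,\qquad\Delta\le(k-j)_++T. \tag{8}$$

**Lemma 4** (Amplification)**.** *Let $L\ge2$ be an integer. Consider a configuration of radius $\delta\le\delta_0$ and size at most $T$, with $\|A\|_F^2\le T/L$. Set $\epsilon^2:=L^3\beta^2\operatorname{Var}W$. Then, there is a configuration of radius $2\delta$ and size at most $6LT+2\epsilon^2$ with*
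$$\operatorname{tr}A'\ge L\operatorname{tr}A-\epsilon\sqrt{2LT},\qquad\Delta'\le2\Delta+2\epsilon^2.$$
*If $X$ is constant, then so is $X'$.*

**Proof.** Put $m:=L^2$, $c:=L^{-1/2}$, and $\varrho:=-1/(L^2+L)$, so that $1+(m-1)\varrho=1/L$. Take jointly Gaussian copies $Z_1,\dots,Z_m$ of $Z$ with pairwise correlation $\varrho$. Then, $Z':=c\sum_iZ_i$ is standard Gaussian on $V$. Independently, let $G_i:=cG'+\sqrt{1-c^2}\,G_i''$, where $G',G_1'',\dots,G_m''$ are independent copies of $G$.

Given all these vectors, draw the pairs $(X_i,W_i)$ independently from the law of $(X,W)$ conditioned on $(Z,G)=(Z_i,G_i)$. The $X_i$ are then independent of one another and of the Gaussian vectors. Let $R_i:=W_i-X_i-Z_i$. Define
$$W':=cm\Big(\frac1m\sum_iW_i\Big)^\sharp,\qquad R_0:=W'-c\sum_iW_i,\qquad X':=c\sum_iX_i+\mathsf ER_0.$$
By (7), $\|R_0\|_2\le\epsilon$. The new residual is $R'=c\sum_{i\geq1}R_i+R_0-\mathsf ER_0$.

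Write $Y_i:=(X_i,Z_i,W_i)$. The pairs $(X_i,W_i)$ are independent given $(G',Z_1,\dots,Z_m)$, and the $Z_i$ are independent of $G'$. So (G3) gives
$$I'\le I(G';(Y_1,\dots,Y_m))\le\sum_iI(G';Y_i)\le mc^2I=LI.$$
Because $\mathsf E\langle G',c\sum_{i\geq1}R_i\rangle=L\operatorname{tr}A$, the bound on $\operatorname{tr}A'$ follows from (G2).

Let $Q_{d,d'}$ be the Hermite component of $\mathsf E[R\mid Z,G]$ of degree $d$ in $Z$ and degree $d'$ in $G$. We have $Q_{0,0}=0$ and $Q_{0,1}=AG$. By (G1),
$$\mathsf E\langle R_1,R_2\rangle=\sum_{d,d'}\varrho^dL^{-d'}\|Q_{d,d'}\|_2^2\le L^{-1}\|A\|_F^2+L^{-2}\|R\|_2^2.$$
Consequently, $\|c\sum_{i\geq1}R_i\|_2^2\le2L\|R\|_2^2+LT$, and the bound on the size follows.

Finally, $Z'-(c/L)Z_i$ is independent of $(R_i,X_1,\dots,X_m)$. Therefore,
$$\mathsf E\Big[c\sum_{i\geq1}R_iZ'^T\ \Big|\ X_1,\dots,X_m\Big]=\frac1m\sum_i\mathsf E[R_iZ_i^T\mid X_i].$$
Jensen's inequality, together with Bessel's inequality for $R_0$, gives the bound on $\Delta'$. □

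The negative correlation of the $Z_i$ keeps the component in $V$ at a fixed scale while the transverse correlation grows. The next lemma limits that growth.

**Lemma 5.** *Consider a configuration of radius $\delta$ and size at most $T$, with $X$ constant and $\operatorname{tr}A\ge\theta T$ for some $\theta\in(0,1]$. If $K\ge\mathsf D(\delta)+j$, then $\theta^4T\le6^4K$.*

**Proof.** We may assume that $T\ge K>0$. Then, $\operatorname{Var}W\le2j+2T\le4T$, and so $\operatorname{mmse}(W,s)\le\min\{sK,4T\}\le2\sqrt{sKT}$. Let $t:=\sqrt{T/K}$ and $Y:=W+\sqrt t\,\zeta$, with $\zeta$ independent of the configuration. By (G4), $2I(G;Y)\le2I(W;Y)\le4K^{3/4}T^{1/4}$.

Split $W-\mathsf EW$ into $\mathsf E[W\mid Y]-\mathsf EW$ and $W-\mathsf E[W\mid Y]$. The first part is a function of $Y$. The second is a function of $(W,\zeta)$, and $I(G;(W,\zeta))\le T$. By (G2),
$$\theta T\le\mathsf E\langle G,W\rangle\le4K^{3/8}T^{5/8}+\sqrt{2T\cdot tK}\le6T(K/T)^{1/4}.\qquad\square$$

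Fix an integer $\ell$ with $2^\ell>\beta^{-2}$.

**Lemma 6** (Transverse Correlation)**.** *Let $10\cdot2^\ell\delta\le\delta_0$ and $K:=\mathsf D(2^\ell\delta)+j$. For every $\theta\in(0,1]$, every configuration of radius $\delta$ and size at most $T$ satisfies*
$$\operatorname{tr}A\le\theta T+C\theta^{-12}(\Delta+\beta^2K).$$

**Proof.** Conditioning on $X$ and recentering $R$ preserves $\operatorname{tr}A$ and $\Delta$ on average and does not increase the average size. So we may assume that $X$ is constant. We may also assume that $\operatorname{tr}A\ge\theta T>0$. By Lemma 5, $K>0$ and $\operatorname{Var}W\le2j+2T\le3000\,\theta^{-4}K$. Put
$$L:=10^{14},\qquad\Theta:=\Delta+6000L^3\theta^{-4}\beta^2K,\qquad u:=\theta^8T/\Theta.$$
Then, $2L^3\beta^2\operatorname{Var}W\le\Theta$, and Lemma 5 gives $u\le\beta^{-2}$.

We claim that there is an absolute constant $u_0\ge1$ with the following property. If $u\ge u_0$, then there is a configuration of twice the radius that satisfies the same assumptions with $T':=7LT$ and $\theta':=\theta/14$, and that has $u'\ge2u$ for the same $K$. Applying the claim $\ell$ times would contradict the bound $u\le\beta^{-2}$. Hence, $u<u_0$, and $\operatorname{tr}A\le T\le u_0\theta^{-8}\Theta$, as required. We prove the claim in three steps.

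*Step 1. Most large singular directions are close to $V$.* Apply Lemma 3 with $\xi=Z+G$ and $a:=\theta/(24L)$. Here, $N\le T$ and $B=\Pi+A_0+A$, where $A_0:=\mathsf ERZ^T$. Call the resulting subspace $V_1$ and its projector $\Pi_1$. Then, $\|(\mathrm{Id}-\Pi_1)B\|\le a$.

There is a subspace $V_2\subset V$ of codimension at most $\|A_0\|_F^2/a^2$ on which $\|A_0z\|\le a\|z\|$. For $z\in V_2$, the identity $z=Bz-A_0z$ gives $\|z-\Pi_1z\|\le2a\|z\|$. So $\Pi_1$ is injective on $V_2$, and the angle between $z$ and $\Pi_1z$ has sine at most $2a$. Let $\Pi_2$ be the projector onto $\Pi_1V_2$, and let $\Pi_3:=\Pi_1-\Pi_2$. Then, $\|\Pi_\perp\Pi_2\|\le2a$. Lemma 3(b), with $c^2=\sqrt{\Theta/T}\le1$, gives
$$r:=\operatorname{rank}\Pi_3\le\dim V_1-j+\|A_0\|_F^2/a^2\le C\theta^{-2}\sqrt{T\Theta}=C\theta^2T/\sqrt u.$$
We choose $u_0$ so large that $r\le\theta^2T/64$.

*Step 2. The large singular values of $A$ can be discarded.* Let $\Pi_4$ be the projector onto the span of the right singular vectors of $A$ with singular values above $1/L$. This span lies in $V^\perp$ and, by (8), has dimension at most $LT$. Use $\mathrm{Id}=(\mathrm{Id}-\Pi_1)+\Pi_2+\Pi_3$ and $A=B\Pi_\perp$ to obtain
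$$\operatorname{tr}(\Pi_4A)\le aLT+2a\|A\|_*+\sqrt r\,\|A\|_F\le3aLT+\sqrt{rT}\le\theta T/4.$$
Replace $G$ by $(\mathrm{Id}-\Pi_4)G$. This does not increase the size or change $\Delta$. Afterward, $\operatorname{tr}A\ge3\theta T/4$ and $\|A\|_F^2\le\|A\|\,\|A\|_*\le T/L$.

*Step 3. Amplification.* Apply Lemma 4. Because $2\epsilon^2\le\Theta\le\theta^8T$, the new size is at most $T'$, and $\operatorname{tr}A'\ge L\theta T/2=\theta'T'$. Moreover, $\Theta'\le(3+14^4)\Theta\le15^4\Theta$. Hence, $u'\ge7L\cdot14^{-8}\cdot15^{-4}u\ge2u$. □

**Proposition 3** (Estimation Error)**.** *If $10\cdot2^{\ell+2}\delta\le\delta_0$, then $\mathsf D(\delta)\le k+C\beta^2\,\mathsf D(2^{\ell+2}\delta)$.*

**Proof.** Write $\mathsf D':=\mathsf D(2^{\ell+2}\delta)$. Because $\mathcal W_\delta$ is invariant under dilation, it suffices to bound $\mathsf m:=\operatorname{mmse}(W_0,1)$ for $W_0\in\mathcal W_\delta$. A large integer $L$ and a number $c\in(0,1]$ will be chosen below, in that order. We write $C_L$ for constants depending only on $L$.

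*Step 1. Localization.* Let $b:=\sqrt3/2$, and let $\xi_0,\xi$ be standard Gaussian vectors, independent of each other and of $W_0$. Put
$$\zeta:=\tfrac12\xi_0+b\xi,\qquad Y_0:=W_0+2\xi_0,\qquad Y_1:=W_0+\xi/b,\qquad Y:=W_0+\zeta=\tfrac14Y_0+\tfrac34Y_1.$$
The law of $W_0$ given $(Y_0,Y_1)$ has density proportional to $\exp(\langle w,Y\rangle-\|w\|^2/2)$ with respect to the law of $W_0$. If $P(Y)$ denotes its mean, then its covariance matrix is $\nabla P(Y)$. Let $W_1$ be drawn from this law, independently of $W_0$ given $(Y_0,Y_1)$.

Put $\Sigma:=\mathsf E[\nabla P(Y)\mid Y_0]$, so that $\mathsf E\operatorname{tr}\Sigma=\mathsf m$. Gaussian integration by parts gives $\mathsf E[W_1\xi^T\mid Y_0]=b\Sigma$. Let $N=N(Y_0)$ be the quantity in Lemma 3 for the pair $(W_1,\xi)$, conditioned on $Y_0$.

For fixed $W_0$, expand $P(W_0+\zeta)=\sum_dP_d$ into Hermite components in $\zeta$, and set $N_d:=\|P_d\|_2^2$. Then, $\sum_{d\ge1}N_d\le\|P(Y)-W_0\|_2^2=\mathsf m$. The gradient $\nabla P_d$ has degree $d-1$ and mean squared Frobenius norm $dN_d$. Conditioning first on $(W_0,\xi_0)$ and using (G1), we get
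$$\mathsf E\|\Sigma\|_F^2\le\sum_{d\ge1}d\,4^{1-d}N_d\le N_1+\tfrac12\sum_{d\ge2}N_d.$$
Also, $\mathsf EN\le\sum_{d\ge2}N_d$, because $\mathsf E[P_0+P_1\mid Y_0,\xi]$ is affine in $\xi$. Thus, $\mathsf E[\|\Sigma\|_F^2+N/2]\le\mathsf m$.

Let $V$ be spanned by the eigenvectors of $\Sigma$ with eigenvalues at least $1/L$. Let $j:=\dim V$, and let $\chi$ be the sum of the remaining eigenvalues. Because $2s-s^2\le1$ for all $s$,
$$\mathsf m\le\mathsf E\big[2\operatorname{tr}\Sigma-\|\Sigma\|_F^2-N/2\big]\le\mathsf E\big[j+2\chi-N/2\big]. \tag{9}$$

*Step 2. A configuration.* From now on, condition on $Y_0$. Let $v$ be the conditional variance of $W_0$, and set $e^2:=c^2N+c^{-2}\beta^2v$. Apply Lemma 3 to $(W_1,\xi)$ with $a=b/L$. This provides a function $f$ and, together with $\operatorname{tr}\Sigma\le v$, gives
$$j\le k+C_Le^2,\qquad j\le Lv. \tag{10}$$

Put $Z:=\Pi\xi$ and $G:=\Pi_\perp\xi$. The pairs $(W_1,Y_1)$ and $(W_0,Y_1)$ have the same law. Hence,
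$$\tilde Z:=b\,\Pi(Y_1-W_1)=Z+b\,\Pi(W_0-W_1)$$
is standard Gaussian on $V$. By Lemma 3(a), the vector $bW_1+\mathsf EW_1/(ca)+\tilde Z+f(\tilde Z)$ equals $(b+1/(ca))M$ for a barycenter $M$ of $W_1$. Let $W:=(b+1/(ca))M^\sharp\in\mathcal W_{2\delta}$. The term $\tilde Z$ cancels the component of $bW_1$ in $V$, and we obtain
$$W=X+Z+b\,\Pi_\perp(W_1-W_0)+R_1.$$
Here, $X$ is $bW_0$ plus a constant, and $R_1$ is a centered function of $(W_0,Z,W_1)$. By Lemma 3(a) and (7), $\|R_1\|_2^2\le C_Le^2$. Also, $\operatorname{Var}W\le C_Lc^{-2}v$.

Given $(W_0,Z)$, the gradient in $G$ of the log-density of $W_1$ is $b\,\Pi_\perp(W_1-P(Y))$. So (G3) gives $I(G;(W_0,Z,W_1))\le\chi/2$. Furthermore,
$$\|\Pi_\perp(W_1-W_0)\|_2^2=2\chi,\qquad A=\tfrac34\Pi_\perp\Sigma+\mathsf ER_1G^T,\qquad\|\Pi_\perp\Sigma\|_F^2\le\chi/L.$$
Thus, the configuration $(X,Z,G,W)$ has size at most $T:=4\chi+2L\|R_1\|_2^2$ and satisfies $\|A\|_F^2\le T/L$. By (G2),
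$$\operatorname{tr}A\ge\tfrac34\chi-\sqrt\chi\,\|R_1\|_2\ge\tfrac12\chi-\|R_1\|_2^2.$$

*Step 3. The small eigenvalues.* Apply Lemma 4, noting that $\epsilon^2\le C_Le^2$. Then, apply Lemma 6 with $\theta=1/200$ to the resulting configuration of radius $4\delta$. Using (8), we obtain, with an absolute constant $C_0$,
$$L\operatorname{tr}A-\epsilon\sqrt{2LT}\le\theta(6LT+2\epsilon^2)+C_0\big(2(k-j)_++2T+2\epsilon^2+\beta^2(\mathsf D'+j)\big).$$
Fix $L\ge\max\{2,2C_0/\theta\}$, so that $C_L$ becomes absolute. Divide by $L$, and use $\epsilon\sqrt{2T/L}\le\theta T+\epsilon^2/\theta$ and $\beta^2j\le Le^2$. This gives
$$\chi/2\le8\theta T+\theta(k-j)_++C(e^2+\beta^2\mathsf D').$$
Because $8\theta T\le\chi/4+Ce^2$, it follows that $2\chi\le(k-j)_++C(e^2+\beta^2\mathsf D')$. Combining this with (10) yields
$$j+2\chi\le k+C\big(c^2N+c^{-2}\beta^2v+\beta^2\mathsf D'\big),$$
where $C$ does not depend on $c$. Fix $c$ with $Cc^2\le1/2$, and substitute into (9). The terms in $N$ are absorbed, and $\mathsf Ev=\operatorname{mmse}(W_0,4)\le4\mathsf D'$. Hence, $\mathsf m\le k+C\beta^2\mathsf D'$. □

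We can now prove the main result.

**Theorem 2** (Dimension Bound)**.** *There are absolute constants $\eta_0,C>0$ with the following property. If Assumption 1 holds with $\eta\le\eta_0$, then for all sufficiently small $\delta>0$,*
$$\dim_HS_\delta\le\dim_AS_\delta\le(1+C\eta)\dim S_\delta.$$
*The same conclusion holds for any closed set that is $\sqrt\eta$-midconvex near $\bar x$, where $0<\eta\le\eta_0$.*

**Proof.** By Theorem 1(a) or Lemma 1, (6) holds on some $S_{\delta_0}$ with $\beta=3\sqrt\eta$. Shrink $\delta_0$ so that $\dim S_\delta=k$ for all $\delta\le\delta_0$. If $k=0$, then the map $\pi$ in the proof of Lemma 2 is constant, and $S_\delta=\{\bar x\}$ for small $\delta$. So assume that $k\ge1$.

The function $\mathsf D$ is bounded and nondecreasing. Letting $\delta\to0$ in Proposition 3 gives $\mathsf D(0+)\le k+C\beta^2\mathsf D(0+)$. For $\eta_0$ small, and after enlarging $C$, it follows that $\mathsf D(\delta)\le(1+C\eta)k$ for small $\delta$.

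It remains to show that $\dim_AS_\delta\le\mathsf D(\delta)$. Let $W$ be uniform on an $r$-separated set of $q$ points of $S_\delta$ with diameter at most $R$, where $R\ge r$. By (G4),
$$I(W;W+r\zeta)\le\mathsf D(\delta)\log(R/r)+\tfrac12.$$
By separation, the density of $W+r\zeta$ is at most $C_n/(qr^n)$, where $C_n$ depends only on $n$. The mutual information is the difference of the differential entropies of $W+r\zeta$ and $r\zeta$, so it is at least $\log q-C_n'$. Therefore, $q\le C_n''(R/r)^{\mathsf D(\delta)}$. □

**Corollary 1** (Optimal Order)**.** *For $k\ge1$ and $0<\eta\le\eta_0$, let $d^*(k,\eta)$ be the supremum of $\lim_{\delta\to0}\dim_HS_\delta$ over all $n$ and all mappings satisfying Assumption 1 with this $\eta$ and with $\lim_{\delta\to0}\dim S_\delta=k$. Then,*
$$\frac{\eta k}{2700}\le d^*(k,\eta)-k\le C\eta k.$$
*The same holds with $\dim_A$ in place of $\dim_H$.*

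**Proof.** We may take $\eta_0<1/2$. Combine Example 2 with Theorem 2. □

## 5. Concluding Remarks

The number $\eta$ arises in [13] from a contraction estimate, but it also governs the geometry of the problem. When it is small, it determines three worst-case quantities up to absolute factors: the squared midpoint error of the solution set, its relative excess of dimension, and the loss in the Hölder exponent of the proximal point limit. In particular, the conclusions of [13] cannot be strengthened to give a rectifiable solution set of the expected dimension, or Lipschitz dependence on the starting point, even for Lipschitz gradient mappings.

Our proof gives a very large $C$ and a very small $\eta_0$. On the full range $\eta<1/2$, we have an upper bound only for topological manifolds (Proposition 2). Example 1, applied to a Cantor set, shows that no bound of this type holds at $\eta=100/9$. We do not know whether Theorem 2 extends to all $\eta<1/2$.
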